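# SAMPLING DESIGNS CHOSEN IN HINDSIGHT FOR GAUSSIAN RANDOM FIELDS SATISFYING SACKS–YLVISAKER CONDITIONS

Claude

*Autonomous unpublished manuscript*

We study the best linear estimator for $L_2$-approximation when its $n$ sampling points may be selected after the whole realization has been seen. Consider a Gaussian field on $[0,1]^d$ whose covariance is a tensor product of Sacks–Ylvisaker kernels of order zero. For $d\ge2$, hindsight divides the minimal error by $(\log n)^{1/2}$, up to a power of $\log\log n$. For $d=1$ it gains only a constant. The upper bound for $d\ge 2$ also holds for factors of a common higher order, under boundary conditions.

**1. Introduction.** Let $Y$ be a zero mean Gaussian field on $D=[0,1]^d$ with continuous realizations and covariance kernel $K$. For a design $T=\{\tau_1,\dots,\tau_n\}\subset D$, the best linear estimator of $Y$ is the kriging interpolant

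$$A_TY=\sum_{i=1}^n c_iK(\cdot,\tau_i),\qquad c=\big(K(\tau_i,\tau_j)\big)_{i,j}^{+}\,\big(Y(\tau_j)\big)_j,$$

where $+$ denotes the pseudoinverse. The classical design problem concerns

$$e_n=\Big(\inf_{\#T\le n}E\|Y-A_TY\|_2^2\Big)^{1/2}.$$

Ritter, Wasilkowski and Woźniakowski (1995), cited below as RWW, found the order of $e_n$ for tensor products of kernels satisfying the Sacks–Ylvisaker conditions. If all factors have order $r$, then

$$e_n\asymp n^{-r-1/2}(\log n)^{(d-1)(r+1)}.\tag{1.1}$$

They also showed that this order cannot be improved by nonlinear estimators, by sequential designs, or by observing arbitrary linear functionals.

We ask whether it can be improved by someone who knows the realization before choosing the design. Thus we interchange infimum and expectation and put

$$h_n=\Big(E\inf_{\#T\le n}\|Y-A_TY\|_2^2\Big)^{1/2}.$$

The infimum is universally measurable. One may think of a fully recorded field of which only $n$ samples can be kept. The estimator is unchanged: it must interpolate the retained values, and it makes no use of how they were selected.

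The closest earlier results concern splines with free knots on an interval. Following Kon and Plaskota (2005), Creutzig, Müller-Gronbach and Ritter (2007) proved that free knots and free coefficients do not improve the order of $L_2$-approximation of integrated Brownian motion. In several variables, logarithmic gaps appear in related worst case problems with free coefficients. See Dũng and Micchelli (2013) for translates of a kernel, and Ullrich (2026) for quadrature nodes adapted to a given density. We know of no earlier result on $h_n$ for $d\ge2$ beyond $h_n\le e_n$.

We show that hindsight improves the order for $d\ge2$. If all factors have order zero, as for the Wiener and Ornstein–Uhlenbeck sheets, then

$$\begin{aligned}&\text{for }d=1:&& h_n\asymp n^{-1/2},\\ &\text{for }d\ge2:&& n^{-1/2}(\log n)^{d-3/2}\lesssim h_n\lesssim n^{-1/2}(\log n)^{d-3/2}(\log\log n)^{14}.\end{aligned}$$

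For $d\ge2$ and a common order $r\ge1$, under the boundary conditions of RWW, we prove the same upper bound on $h_n/e_n$. We do not claim that it is sharp for $r\ge1$.

For the upper bound we construct the design and the field together. The points are drawn from Riesz products built from the low frequencies of the field. The high frequency part of the resulting sampling noise is then made part of the field itself. This is possible because the binary digits of one point act on about $\log n$ nearly orthogonal groups of frequencies.

Several ingredients are borrowed. Riesz products of Haar sums go back to the small ball inequality; see Temlyakov (1995). Bilyk and Feldheim (2017) showed that a planar binary net with $n$ points encodes a number of signs of order $n\log n$. Comparing sums with Gaussian vectors by martingale embedding follows Eldan, Mikulincer and Zhai (2020), and the completion device in Lemma 3 is known. The lower bound is a counting argument, in which cell averages remove the dependence on the coefficients as in Ullrich (2026).

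Section 2 collects facts on reproducing kernels and Haar expansions. Section 3 constructs the random points. The main results are proved in Section 4, and Section 5 discusses their scope.

**2. Reproducing kernel Hilbert spaces and Haar expansions.** A covariance kernel $K_j\in C^{r,r}([0,1]^2)$ satisfies the Sacks–Ylvisaker conditions of order $r$ if $\tilde K=K_j^{(r,r)}$ has the following properties. The subscripts $+$ and $-$ indicate that values on the diagonal are limits from $s>t$ and $s<t$.

(A) The derivatives of $\tilde K$ up to order two are continuous off the diagonal and extend continuously to each of the two closed triangles.

(B) The $C^1$-function $\alpha(s)=\tilde K^{(1,0)}_-(s,s)-\tilde K^{(1,0)}_+(s,s)$ is positive on $[0,1]$.

(C) The functions $\tilde K_+^{(2,0)}(s,\cdot)$ form a bounded subset of the reproducing kernel Hilbert space $H(\tilde K)$.

Throughout we assume:

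(S) $K=\bigotimes_{j=1}^dK_j$, every $K_j$ satisfies (A)–(C) with the same $r$, and $K_j^{(0,i)}(\cdot,0)=0$ for $0\le i<r$.

The last requirement is void for $r=0$. Put $\beta=r+1$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $K$.

We use three known facts. Let $W^\beta$ be the $L_2$-Sobolev space on $[0,1]$, and let $W_0^\beta$ be its subspace with zero boundary data. By RWW, (4.5), there are continuous embeddings

$$(W_0^\beta)^{\otimes d}\subset H(K)\subset (W^\beta)^{\otimes d}.\tag{2.1}$$

By RWW, Theorem 2 and (4.13), the eigenvalues $\lambda_i$ of the integral operator with kernel $K$ satisfy

$$\sum_{i>n}\lambda_i\asymp e_n^2\asymp n^{1-2\beta}(\log n)^{2\beta(d-1)}.\tag{2.2}$$

Monotonicity then gives $n\lambda_n\asymp e_n^2$. Finally, Dolbeault, Krieg and Ullrich (2023) proved the following for separable reproducing kernel Hilbert spaces with finite trace. The minimal squared worst case $L_2$-error of linear recovery from $n$ values is $O(n^{-1}\sum_{i\ge cn}\lambda_i)$, with a universal $c>0$. Hence, for every large $n$, there is a design $T_0$ with at most $n$ points such that

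$$\|g\|_2^2\lesssim n^{-1}e_n^2\,\|g\|_K^2\quad\text{if }g\in H(K)\text{ vanishes on }T_0.\tag{2.3}$$

Until Theorem 3 we assume $d\ge2$. Let $m$ be a sufficiently large integer and put

$$k=\lceil(\log m)^2\rceil,\qquad L=2^mm^{d-2},\qquad \lambda=2^{-2\beta m}.$$

A quantity is *negligible* if it is $O(2^me^{-ck})$ for some $c>0$. This property survives multiplication by any fixed power of $m$.

In $L_2([0,1))$, let $\Delta_0$ be the projection onto the constants. For $a\ge1$, let $\Delta_a$ be the projection onto the span of the Haar functions with supports of length $2^{1-a}$. We code binary digits by $\pm1$. A function in the range of $\Delta_a$, $a\ge1$, is the $a$th digit times a function of the preceding digits.

For $s\in\mathbb N_0^d$ put $\Delta_s=\bigotimes_j\Delta_{s_j}$ and $|s|=\sum_js_j$. Let $\mathcal H$ be the Hilbert space with norm

$$\|g\|_*^2=\sum_s\omega_s\|\Delta_sg\|_2^2,\qquad\omega_s=\max\big(1,2^{3(|s|-m)/2}\big).$$

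LEMMA 1. *There is a constant $c_0$ such that*

$$\|g\|_*^2\le c_0\big(\|g\|_2^2+\lambda\|g\|_K^2\big),\qquad g\in H(K).$$

PROOF. There is an orthonormal basis $(f_i)_{i\ge1}$ of $L_2([0,1])$ that is orthogonal in $W^\beta$, with $\|f_i\|_{W^\beta}\asymp i^\beta$; see RWW, Corollary 2. For a univariate $g$, let $g_l$ be the part of its expansion with $2^l\le i<2^{l+1}$. The interpolation inequality for derivatives gives $\|g_l'\|_2\lesssim2^l\|g_l\|_2$. By Poincaré's inequality, $\|\Delta_ag_l\|_2\lesssim\min(1,2^{l-a})\|g_l\|_2$. Thus

$$2^{3a/4}\|\Delta_ag\|_2\lesssim\sum_l2^{-|a-l|/4}\,2^{3l/4}\|g_l\|_2,$$

and $\sum_a2^{3a/2}\|\Delta_ag\|_2^2\lesssim\sum_ii^{3/2}\langle g,f_i\rangle_2^2$. This inequality tensorizes. Now apply $y^{3/2}\le1+y^{2\beta}$ with $y=2^{-m}i_1\cdots i_d$, and use (2.1). □

The space $\mathcal H$ has a reproducing kernel $\Phi$ on $[0,1)^d$, and we write $\varphi(t)=\Phi(\cdot,t)$. Let $\mathcal V$ be the sum of the ranges of the $\Delta_s$ with $|s|\le m+k$, and let $V$ be the projection onto $\mathcal V$. Split $\mathcal V=\bigoplus_{a=0}^{m+k}\mathcal V_a$ according to $s_1=a$. The component of $\varphi(t)$ in $\mathcal V_a$ is denoted by $\varphi_a(t)$.

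For two points $t,t'$, let $b_j$ be the position of the first digit in which their $j$th coordinates differ. Put $b=(b_1,\dots,b_d)$ and $\bar b=b_2+\dots+b_d$. Under Lebesgue measure on $D^2$, the $b_j$ are independent and take the value $i\ge1$ with probability $2^{-i}$. For $i\in\mathbb Z$ define

$$\rho(i)=\min(2^i,1+i_+),\qquad\kappa(i)=\min(2^i,2^{i/4}).$$

Then $\rho e^{\rho/10}\lesssim\kappa$. Summing over the values of $|b|$ or $\bar b$ gives

$$\iint\kappa(|b|-m)\lesssim m^d2^{-m},\qquad\iint\kappa(l+\bar b-m)\lesssim m^d2^{l-m}\quad(0\le l\le m).\tag{2.4}$$

LEMMA 2. *Uniformly in $t$, we have $\|\varphi_a(t)\|_*^2\lesssim L$ and $\|\varphi(t)\|_*^2\lesssim mL$, and $\|\varphi(t)-V\varphi(t)\|_*^2$ is negligible. Moreover,*

$$\sum_{a\le l}|\langle\varphi_a(t),\varphi_a(t')\rangle_*|\lesssim L\rho\big(\min(l,b_1)+\bar b-m\big),\qquad|\Phi(t,t')|\lesssim L\rho(|b|-m),\tag{2.5}$$

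$$|\Phi(t,t')|\lesssim2^{\min(|b|,m)}\big(1+(|b|-m)_+\big)^d.\tag{2.6}$$

PROOF. The index $s$ contributes to $\Phi(t,t')$ only if $s\le b$. It then contributes at most

$$2^{|s|}/\omega_s=2^m\min\big(2^{|s|-m},2^{(m-|s|)/2}\big)$$

in absolute value. At most $(j+1)^{d-1}$ indices have $|s|=j$, and at most $(j+1)^{d-2}$ of them have $s_1=a$. This proves the norm estimates.

It also shows that the indices $s\le b$ with $s_1=a$ contribute $O(L\min(1,2^{a+\bar b-m}))$. There are no such indices if $a>b_1$. Summation over $a$ gives (2.5). For (2.6), note that at most $(i+1)^{d-1}$ indices $s\le b$ have $|s|=|b|-i$. □

**3. Random measures with few atoms.** In this section we represent a Gaussian vector by a discrete measure, with an error that can be absorbed into another Gaussian vector. We enlarge the probability space whenever independent random variables are needed.

Let $\mathcal F\subset\mathcal G$ be $\sigma$-fields, and let $\Sigma\ge0$ be a nonrandom operator on a finite-dimensional Hilbert space. We write $M\in\mathcal M(\Sigma;\mathcal F,\mathcal G)$ if $M$ and some random operator $0\le Q\le\Sigma$ are $\mathcal G$-measurable and

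$$E\big(\exp(\mathrm i\langle M,g\rangle+\tfrac12\langle Qg,g\rangle)\,\big|\,\mathcal F\big)=1\quad\text{for all }g.$$

The model case is an increment of a continuous martingale with quadratic variation $Q$. A scalar $\Sigma$ stands for that multiple of the identity. We omit the $\sigma$-fields when they are clear.

LEMMA 3. *Let $M\in\mathcal M(\Sigma;\mathcal F,\mathcal G)$.*

(i) *If $B$ is linear and nonrandom, then $BM\in\mathcal M(B\Sigma B^*;\mathcal F,\mathcal G)$.*

(ii) *If $M'\in\mathcal M(\Sigma';\mathcal F',\mathcal G')$ and $\mathcal G\subset\mathcal F'$, then $M+M'\in\mathcal M(\Sigma+\Sigma';\mathcal F,\mathcal G')$.*

(iii) *Let $Z=(\Sigma-Q)^{1/2}\xi$, with $\xi$ standard Gaussian and independent of $\mathcal G$. Then each of $M\pm Z$ has law $N(0,\Sigma)$ and is independent of $\mathcal F$. In particular, $E\|M\|^2\le\operatorname{tr}\Sigma$.*

PROOF. Part (i) is immediate, and (ii) follows by successive conditioning. For (iii), conditioning first on $\mathcal G$ shows that $E(\exp(\mathrm i\langle M\pm Z,g\rangle)\mid\mathcal F)=\exp(-\frac12\langle\Sigma g,g\rangle)$. Finally, $M$ is the average of $M+Z$ and $M-Z$. □

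Let $G$ be a standard Gaussian vector in $\mathcal V$, with components $G_a\in\mathcal V_a$. Let $x_a(t)$ be $L^{-1/2}G_a(t)$, clipped to $[-k,k]$. For $|\varepsilon|\le k^{-2}$ define the Riesz products

$$p^{(l)}_\varepsilon=\prod_{1\le a\le \min(l,m+k)}(1+\varepsilon x_a),\qquad p_\varepsilon=p_\varepsilon^{(m+k)}.$$

These are probability densities. Under $p_\varepsilon$, the vector $\bar t=(t_2,\dots,t_d)$ is uniform. Given $\bar t$ and the preceding digits, each digit of $t_1$ has conditional mean of modulus at most $1/k$.

The fields $x_a$ are independent and centered. Let $\Gamma_a$ be their covariances. Applying a 1-Lipschitz function to two jointly Gaussian variables cannot increase the modulus of their covariance. Hence $|\Gamma_a(t,t')|\le L^{-1}|\langle\varphi_a(t),\varphi_a(t')\rangle_*|$, and (2.5) yields

$$Ep_\varepsilon^{(l)}(t)=1,\qquad\big|Ep_\varepsilon^{(l)}(t)p_\varepsilon^{(l)}(t')-1\big|\le\exp\Big(\varepsilon^2\sum_{a\le l}|\Gamma_a|\Big)-1\lesssim\kappa(l+\bar b-m).\tag{3.1}$$

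THEOREM 1. *Let $G$ be an $\mathcal F$-measurable standard Gaussian vector in $\mathcal V$, and put $n_0=k^{11}L$. There are a $\sigma$-field $\mathcal G\supset\mathcal F$ and a $\mathcal G$-measurable signed measure $\mu$, supported on $2kn_0$ points, such that*

$$\int g\,d\mu=\int_DGg\,dt+\langle M+R,g\rangle_*,\qquad g\in\mathcal H.$$

*Here $M\in\mathcal M(600/k;\mathcal F,\mathcal G)$ takes values in $\mathcal V$, and $E\|R\|_*^2$ is negligible.*

*The points are generated in $2k$ consecutive groups of size $n_0$. Given the past, the points of a group are independent, with a common density $p_\varepsilon$ for a nonrandom $|\varepsilon|\le k^{-2}$.*

PROOF. *Step 1: The conditional mean.* The interpolation formula of M. Riesz expresses the derivative at zero of a trigonometric polynomial of degree $k$ through $2k$ values, with coefficients whose moduli sum to $k$; see Zygmund (1959), Chapter X. Substituting $\varepsilon=k^{-2}\sin\theta$ gives nodes $|\varepsilon_q|\le k^{-2}$ and weights with $\sum_q|\gamma_q|=k^3$ such that

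$$\sum_{q=1}^{2k}\gamma_qf(\varepsilon_q)=f'(0)$$

for all algebraic polynomials $f$ of degree at most $k$. Draw the points $\tau_{q,i}$ from $p_{\varepsilon_q}$ and set

$$\mu=\sqrt L\,\sum_{q=1}^{2k}\frac{\gamma_q}{n_0}\sum_{i=1}^{n_0}\big(1+\varepsilon_qx_0(\tau_{q,i})\big)\delta_{\tau_{q,i}}.$$

Let $S_j$ be the $j$th elementary symmetric function of $x_0,\dots,x_{m+k}$. Given $\mathcal F$, the mean of $\mu$ has density

$$\sqrt L\,S_1+\sqrt L\sum_{j>k}a_jS_j,\qquad|a_j|\le k^{3-2j}.$$

The variances of $L^{-1/2}G_a(t)$ are bounded. Gaussian tails therefore show that $E\|\sqrt LS_1-G\|_2^2$ is negligible.

The fields $S_j$ are uncorrelated, and $|ES_j(t)S_j(t')|\le(\sum_a|\Gamma_a|)^j/j!$. As a functional on $\mathcal H$, the second term of the density thus has mean square norm at most

$$L\iint|\Phi|\sum_{j>k}k^{6-4j}\frac{(\sum_a|\Gamma_a|)^j}{j!}\lesssim L^2k^62^{-k}\iint\kappa(|b|-m).$$

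This is negligible by (2.4).

It remains to treat the sampling noise. Fix one group, with parameter $\varepsilon$, and include the earlier groups in $\mathcal F$. For its points put $\zeta_i=(1+\varepsilon x_0(\tau_i))\varphi(\tau_i)$. We shall generate them so that

$$\frac1{n_0}\sum_i\big(\zeta_i-E(\zeta_i\mid\mathcal F)\big)=M'+R',\tag{3.2}$$

where $M'\in\mathcal M(600k^4/n_0)$ and $n_0E\|R'\|_*^2$ is negligible. Since $L\sum_q\gamma_q^2\le Lk^6$, the theorem then follows from Lemma 3.

*Step 2: Second moments.* Let $B_a=\int\varphi_a\otimes\varphi_a\,p_\varepsilon\,dt$. The operator $\varphi_a(t)\otimes\varphi_a(t)$ depends on $t_1$ only through its first $a-1$ digits. So the factors of $p_\varepsilon$ with index at least $a$ integrate out. With $l=(a-k)_+$, the factors with index between $l$ and $a$ have product at most $(1+1/k)^k\le e$. Since $\|\cdot\|_2\le\|\cdot\|_*$,

$$B_a\le e(I+F_a)\le e(2I+F_a^2),\qquad F_a=\int\varphi_a\otimes\varphi_a\,(p_\varepsilon^{(l)}-1)\,dt.$$

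If $l=0$, then $F_a=0$. Otherwise we use that $\langle\varphi_a(t),\varphi_a(t')\rangle_*$ is $O(L)$ and vanishes unless $b_1\ge a$. By (3.1) and (2.4),

$$E\operatorname{tr}F_a^2\lesssim L^2\,2^{-a}\,m^d2^{l-m}=L^2m^d2^{-m-k}.$$

Hence $F=\bigoplus_aF_a^2$ has negligible expected trace.

*Step 3: Revealing a point.* Generate each point as follows. Draw $2^k$ independent uniform candidates for $\bar t$, and select one by $k$ fair coin tosses. Then draw the first $m+k$ digits of $t_1$ one after another. These $m+2k$ binary steps determine $V\zeta$. The remaining digits are drawn last.

Both $\zeta-V\zeta$ and the conditional mean of $V\zeta$ given the candidates have negligible variance given $\mathcal F$. For the latter the variance is $O(2^{-k}mL)$. We put their contributions into $R'$.

At binary step $\nu$, the conditional mean of $V\zeta$ changes by $\eta v$. Here $\eta$ is the outcome $\pm1$ minus its conditional mean, so its conditional variance lies in $[1/2,1]$. The vector $v$ is half the difference of the two possible new conditional means, and it is known before the step.

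Put $a=0$ for a coin toss, and otherwise let $a$ be the position of the digit. Let $\Pi_\nu$ be the projection onto $\bigoplus_{a\le a'\le a+k}\mathcal V_{a'}$. Then

$$\sum_\nu\Pi_\nu\le(2k+1)I.\tag{3.3}$$

The vector $v$ has no component in $\mathcal V_{a'}$ for $a'<a$. For $a'>a$, the values of $\varphi_{a'}$ belonging to different strings of $a'-1$ initial digits are orthogonal. Given $\bar t$ and the first $a$ digits, each string has probability at most $(2/3)^{a'-1-a}$. Thus the component of $v$ in $\mathcal V_{a'}$ has squared norm $O(L(2/3)^{a'-a})$ for all $a'\ge a$. In particular, $\|v\|_*^2\lesssim L$, and $\|v-\Pi_\nu v\|_*^2$ is negligible.

*Step 4: Removing large eigenvalues.* Orthogonality of martingale increments, the Cauchy–Schwarz inequality and Step 2 give

$$\Sigma_\nu:=E(\Pi_\nu v\otimes\Pi_\nu v\mid\mathcal F)\le2E(\Pi_\nu\zeta\otimes\Pi_\nu\zeta\mid\mathcal F)\le8(k+1)\bigoplus_aB_a\le100k(I+F).$$

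The eigenvalues of $\Sigma_\nu$ exceeding $200k$ therefore sum to at most $200k\operatorname{tr}F$. Let $\Pi'\le\Pi_\nu$ be the spectral projection for the other eigenvalues.

Perform each step simultaneously for all $n_0$ points. Given $\mathcal F$, their vectors $v_i$ at step $\nu$ are independent and identically distributed. Put

$$\hat\Sigma=\frac1{n_0}\sum_i\Pi'v_i\otimes\Pi'v_i.$$

For independent random matrices $0\le X_i\le I$ one has

$$E\operatorname{tr}\exp\Big(\sum_i X_i\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_i EX_i\Big);$$

see Tropp (2012), Lemmas 3.4 and 5.8. The conditional mean of $\hat\Sigma/(200k)$ has norm at most one and trace $O(L)$. Consequently

$$E\operatorname{tr}\big(\exp(\hat\Sigma/(200k))-I\big)\lesssim L.$$

The eigenvalues of $\hat\Sigma$ exceeding $200k^2$ thus have expected sum $O(k^2e^{-k}L)$. Let $\Pi''\le\Pi'$ be the spectral projection for the other eigenvalues. It is known before the step, and the preceding estimates show that $n_0^{-1}\sum_iE\|v_i-\Pi''v_i\|_*^2$ is negligible.

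Realize the outcomes of the step by independent Brownian motions, each started at the required conditional mean and stopped on hitting $\pm1$. Let $\eta_i'$ be the increment of the $i$th stopped motion up to time $k$. Conditionally on the past, the $\eta_i-\eta_i'$ are independent and centered, with variance $O(e^{-ck})$. Therefore replacing $n_0^{-1}\sum_i\eta_iv_i$ by

$$M_\nu=\frac1{n_0}\sum_i\eta_i'\,\Pi''v_i$$

causes a mean square error that is $n_0^{-1}$ times a negligible quantity.

The quadratic variation of $M_\nu$ is at most $(k/n_0)\Pi''\hat\Sigma\Pi''$. Optional stopping gives $M_\nu\in\mathcal M(200k^3\Pi_\nu/n_0)$. Summing over $\nu$ and using (3.3) proves (3.2). □

We shall apply Theorem 1 repeatedly, with vectors $G$ that depend on the earlier points. Despite this dependence, few pairs of points are close.

LEMMA 4. *Let $N$ points be generated by a fixed number of consecutive applications of Theorem 1. For $0\le j\le m$ and $i\ge0$, the expected number of pairs of distinct points with $|b|=j+i$ is*

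$$O\big(N^2(m+i)^{d-1}2^{-j-i/4}\big).$$

PROOF. Fix $s\in\mathbb N^d$ with $|s|=j+i$. There are at most $(m+i)^{d-1}$ choices. A pair with $b=s$ lies in a common dyadic box $B$ with sides $2^{1-s_1},\dots,2^{1-s_d}$. The mass of $B$ under a density $p_\varepsilon$ is $p(B)=\int_Bp_\varepsilon^{(s_1-1)}$.

On $B^2$, the differences $b_l-s_l$ are independent geometric variables with ratio $1/2$. Since $|s|-m\le i$, (3.1) gives $Ep(B)^2\lesssim|B|^22^{i/4}$. The expected number of pairs in $B$ from one group is thus $O(n_0^2|B|^22^{i/4})$.

Since $n_0|B|\ge2^{-i}$, the number $N_B$ of points of one group in $B$ satisfies $EN_B^2\lesssim n_0^2|B|^22^i$. The expected number of pairs in $B$ formed with a later group, of density $p$, is

$$n_0E\big(N_B\,p(B)\big)\lesssim n_0^2|B|^22^{5i/8}$$

by the Cauchy–Schwarz inequality. Sum over the $|B|^{-1}=2^{j+i-d}$ boxes, the pairs of groups, and $s$. □

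**4. Designs chosen in hindsight.** Our design consists of a fixed part and a random part. Put

$$N=4k^2n_0=4k^{13}L.$$

Let $T_0$ be a design with at most $N$ points satisfying (2.3). Let $H_0$ be the subspace of $H(K)$ consisting of the functions that vanish on $T_0$, and let $K_0$ be its reproducing kernel.

Define the operator $C$ on $H_0$ by $\langle Cg,g'\rangle_K=\int gg'$. Its spectral subspaces for $[\lambda,\infty)$ and $[0,\lambda)$ are denoted by $H_+$ and $H_-$, with projections $\Pi_+$ and $\Pi_-$. They represent the low and the high frequencies, respectively. The $i$th eigenvalue of $C$ is at most $\lambda_i$. Hence (2.2) and (2.3) give

$$\|C\|\lesssim e_N^2/N\lesssim m^{2\beta}\lambda,\qquad\lambda\dim H_++\operatorname{tr}(C\Pi_-)\le\sum_i\min(\lambda,\lambda_i)\lesssim\lambda mL.\tag{4.1}$$

The next lemma controls the effect of the high frequencies on the interpolant.

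LEMMA 5. *Let $\tau_1,\dots,\tau_N$ be generated by $2k$ consecutive applications of Theorem 1. Let $P$ be the orthogonal projection in $H_0$ onto the span of the $K_0(\cdot,\tau_i)$. Then*

$$E\operatorname{tr}(P\Pi_-)\lesssim Nk^{14}/m.$$

PROOF. For $c\in\mathbb R^N$ write $f_c=\sum_ic_iK_0(\cdot,\tau_i)$. By Lemma 1, $\|g\|_*^2\le2c_0\lambda\|g\|_K^2$ on $H_-$. By duality,

$$\|\Pi_-f_c\|_K^2\le2c_0\lambda\sum_{i,i'}c_ic_{i'}\Phi(\tau_i,\tau_{i'}).$$

The diagonal entries of this matrix are $O(mL)$. By (2.6) and Lemma 4, the squares of its other entries have expected sum $O(N^2mL)$. Discarding the eigenvectors of the off-diagonal part with eigenvalues above $mL$, we obtain

$$\|\Pi_-f_c\|_K^2\lesssim\lambda mL\,|c|^2\tag{4.2}$$

on a subspace of $\mathbb R^N$ of expected codimension $O(N^2/(mL))$.

Next we bound $\|f_c\|_K$ from below. Fix a smooth function $z$ with compact support in $(0,1)$, $\int z=0$ and $\int z^2=1$. For a dyadic box $B$, let $z_B$ be $z^{\otimes d}$ transplanted affinely to $B$.

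Fix $m-k\le j\le m$ and consider all dyadic boxes of volume $2^{-j}$. They come in $n_j\asymp m^{d-1}$ shapes. The normalized dyadic dilates and translates of a smooth, compactly supported function with mean zero form a Bessel sequence. Apply this standard fact to $z$ and $z^{(\beta)}$, tensorize, and use (2.1). For $g=\sum_By_Bz_B$ we get

$$\|g\|_2^2\lesssim2^{-j}|y|^2,\qquad\|g\|_K^2\lesssim2^{(2\beta-1)j}|y|^2.\tag{4.3}$$

Put $\psi(t)=n_j^{-1/2}(z_B(t))_B$, and let $U$ be the Euclidean projection onto the span of $\psi(T_0)$. If $Uy=0$, then $g\in H_0$. Testing $f_c$ against these functions yields

$$\|f_c\|_K^2\gtrsim n_j2^{-(2\beta-1)j}\Big|(I-U)\sum_ic_i\psi(\tau_i)\Big|^2=n_j2^{-(2\beta-1)j}\,c^{\mathsf T}(I+O_1-O_2)c.$$

Here $I+O_1$ is the Gram matrix of the $\psi(\tau_i)$, and $O_2$ is that of the $U\psi(\tau_i)$.

By (3.1), each $\tau_i$ is uniformly distributed. Since $U$ has rank at most $N$, the first estimate in (4.3) gives $E\operatorname{tr}O_2\lesssim N^2/(2^jn_j)$.

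Further, $|\langle\psi(t),\psi(t')\rangle|\lesssim n_j^{-1}(|b|-j+1)_+^{d-1}$. By Lemma 4, the squared off-diagonal entries of $O_1$ also have expected sum $O(N^2/(2^jn_j))$.

For the diagonal, let $Z_0$ be the 1-periodic extension of $z^2$. Then

$$|\psi(t)|^2=n_j^{-1}\sum_{|s|=j}\prod_{l=1}^dZ_0(2^{s_l}t_l).$$

Each product has mean one. Since $Z_0$ is Lipschitz, the products for $s$ and $s'$ have covariance $O(\sum_l2^{-|s_l-s_l'|})$. The sum of these bounds over $s'$ is $O(m^{d-2})$, so $|\psi|^2$ has variance $O(1/m)$. As $N/m\lesssim N^2/(2^jn_j)$, we conclude that $E\operatorname{tr}O_1^2\lesssim N^2/(2^jn_j)$.

Discard the eigenvectors of $O_1$ and $O_2$ whose eigenvalues exceed $1/4$ in modulus. Together with (4.2), this gives

$$\|\Pi_-f_c\|_K^2\le c_12^{(2\beta-1)(j-m)}\|f_c\|_K^2\le c_12^{j-m}\|f_c\|_K^2$$

on a subspace of expected codimension $O(2^{m-j}N^2/(mL))$. We may take $c_1\ge1$. By the minimax principle, this codimension bounds the number of eigenvalues of $P\Pi_-P$ above $c_12^{j-m}$. All these eigenvalues lie in $[0,1]$, and at most $N$ are nonzero. Summation over $j$ gives

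$$E\operatorname{tr}(P\Pi_-)\lesssim2^{-k}N+kN^2/(mL)\lesssim Nk^{14}/m.\qquad\square$$

THEOREM 2. *Let $d\ge2$, and let $Y$ be a zero mean Gaussian field whose covariance kernel satisfies* (S) *with some $r\ge0$. Then*

$$h_n\lesssim e_n\,\frac{(\log\log n)^{14}}{(\log n)^{1/2}}.$$

PROOF. It suffices to construct a copy of $Y$ together with a random design that has the stated mean square error.

Let $J:H_0\to\mathcal H$ be the inclusion, and put $\Lambda=JC^{-1}\Pi_+J^*$. Lemma 1 says that $J^*J\le c_0(C+\lambda)$. Hence

$$\|\Lambda\|\le2c_0,\qquad\|\Pi_-J^*\|^2\le2c_0\lambda,\qquad\|J\|^2\lesssim m^{2\beta}\lambda.\tag{4.4}$$

For $M\in\mathcal H$ and $g\in H_0$ we have

$$\langle M,g\rangle_*=\int(\Lambda M)g+\langle\Pi_-J^*M,g\rangle_K.\tag{4.5}$$

*The design.* Let $X$ be a standard Gaussian vector in $H_+$ and put $w_0=JC^{-1}X$. Then $\int w_0g=\langle X,g\rangle_K$ on $H_0$. Put $\sigma_i=2^{-i}(2c_0/\lambda)^{1/2}$. The covariance of $w_0$ in $\mathcal H$ is at most $\Lambda/\lambda$, so $w_0\in\mathcal M(\sigma_0^2)$.

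Suppose that $w_i\in\mathcal M(\sigma_i^2)$, with values in $JH_+$, has been constructed for some $i<k$. By Lemma 3,

$$Vw_i=\sigma_i(G^++G^-)/2,$$

where each of $G^\pm$ is standard Gaussian in $\mathcal V$. Apply Theorem 1 first to $G^+$ and then to $G^-$, each time letting $\mathcal F$ contain everything constructed so far. Let $\mu_i$ be $\sigma_i/2$ times the sum of the two measures. Then

$$\int g\,d\mu_i=\int w_ig+\langle M_i+R_i,g\rangle_*,\qquad M_i\in\mathcal M(300\sigma_i^2/k),\tag{4.6}$$

and $\sigma_i^{-2}E\|R_i\|_*^2$ is negligible. The remainder includes the effect of replacing $Vw_i$ by $w_i$. This is allowed because

$$\Big|\int(w_i-Vw_i)g\Big|\le2^{-3k/2}\|w_i\|_*\|g\|_*,\qquad E\|w_i\|_*^2\le\sigma_i^2\dim H_+\lesssim\sigma_i^2mL.$$

Set $w_{i+1}=-\Lambda M_i$. For large $m$, (4.4) gives $w_{i+1}\in\mathcal M(\sigma_{i+1}^2)$.

After $k$ rounds we have generated $N$ points. Let $T$ be their union with $T_0$, and let $\mathcal G$ be the final $\sigma$-field. Define

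$$f=\sum_{i<k}\int K_0(\cdot,t)\,d\mu_i(t),\qquad M_-=\Pi_-J^*\sum_{i<k}M_i.$$

The function $f$ lies in the span of the $K(\cdot,\tau)$, $\tau\in T$, so $A_Tf=f$. Insert (4.5) into (4.6) and sum over $i$. The terms $\int(w_i-w_{i+1})g$ telescope, and we get

$$f=X+M_-+R,\tag{4.7}$$

where $R\in H_0$ represents the functional $g\mapsto\sum_i\langle R_i,g\rangle_*-\int w_kg$. By (4.1) and (4.4), $E\|R\|_K^2$ is negligible.

*The field.* The vector $M_-$ takes values in the fixed finite-dimensional space $H'=\Pi_-J^*\mathcal V$. By Lemma 3 and (4.4), it belongs to $\mathcal M(c/k;\sigma(X),\mathcal G)$ for a constant $c$. For large $m$ it therefore belongs to $\mathcal M(1;\sigma(X),\mathcal G)$.

Use Lemma 3(iii) to complete $M_-$ to a standard Gaussian vector in $H'$. Then add an independent Gaussian field with reproducing kernel Hilbert space $H_-\ominus H'$. The sum $Z$ of the two added terms has the following properties.

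- The field $M_-+Z$ is Gaussian, has reproducing kernel Hilbert space $H_-$, and is independent of $X$.
- Given $\mathcal G$, the field $Z$ is centered Gaussian with covariance $\langle SK_0(\cdot,t),K_0(\cdot,t')\rangle_K$, for an operator $0\le S\le\Pi_-$.

Finally, let $Y'$ be an independent standard Gaussian vector in $H(K)\ominus H_0$, the span of the $K(\cdot,\tau)$ with $\tau\in T_0$. Then

$$Y=Y'+X+M_-+Z$$

is a zero mean Gaussian field with covariance $K$.

*The error.* On $H_0$ the estimator $A_T$ equals the projection $P$ of Lemma 5. It reproduces $Y'$ and $f$. By (4.7),

$$Y-A_TY=Z-A_TZ-(I-P)R.$$

Since $T$ is $\mathcal G$-measurable,

$$E(\|Z\|_2^2\mid\mathcal G)=\operatorname{tr}(CS)\le\operatorname{tr}(C\Pi_-),\qquad E(\|A_TZ\|_2^2\mid\mathcal G)=\operatorname{tr}(CPSP)\le\|C\|\operatorname{tr}(P\Pi_-).$$

Also, $\|(I-P)R\|_2^2\le\|C\|\,\|R\|_K^2$. From (2.2) we have $\lambda mL\asymp e_N^2(k^{13}/m)^{2\beta-1}$. Thus (4.1) and Lemma 5 give

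$$h_{2N}^2\le E\|Y-A_TY\|_2^2\lesssim e_N^2\,k^{14}/m.$$

Given $n$, choose the largest $m$ with $2N\le n$. Then $N\asymp n$, $m\asymp\log n$ and $k\asymp(\log\log n)^2$, and the theorem follows. □

For $r=0$ the power of $\log n$ in Theorem 2 cannot be improved, even if the coefficients are free as well.

THEOREM 3. *Let $Y$ be a zero mean Gaussian field whose covariance kernel satisfies* (S) *with $r=0$. Then*

$$E\inf_{\tau_i\in D,\ c_i\in\mathbb R}\Big\|Y-\sum_{i=1}^nc_iK(\cdot,\tau_i)\Big\|_2^2\gtrsim\begin{cases}e_n^2,&d=1,\\ e_n^2/\log n,&d\ge2.\end{cases}$$

PROOF. We first transform the functions $K_j(\cdot,t)$ into linear splines, modulo a finite-dimensional space. Let $P_0(x,t)=\min(x,t)-xt$, the Green function of $-d^2/dt^2$ with zero boundary values. Conditions (A) and (B) give

$$K_j(\cdot,t)=(1-t)K_j(\cdot,0)+tK_j(\cdot,1)+(\alpha-\Theta)P_0(\cdot,t),$$

where $\alpha$ acts by multiplication and

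$$(\Theta g)(x)=\int_0^1(K_j)_+^{(2,0)}(u,x)g(u)\,du.$$

By (C) and (2.1), $\Theta$ maps $L_2$ boundedly into $W^1$. So $\alpha-\Theta$ is a Fredholm operator of index zero on $L_2$, and $\alpha-\Theta+F$ is invertible for some $F$ of finite rank. Since invertibility is an open condition, we may take the range of $F$ in $W^1$.

Let $\Psi_j$ be the inverse. Then $\Psi_jK_j(\cdot,t)-P_0(\cdot,t)$ lies in a finite-dimensional space that does not depend on $t$. The identity $\alpha\Psi_jg=g+(\Theta-F)\Psi_jg$ shows that $\Psi_j$ is also bounded on $W^1$. Put $\Psi=\bigotimes_j\Psi_j$, an isomorphism of $L_2(D)$.

Divide $D$ into $q^d\ge n$ equal cubes, and let $U$ be the operator of averaging over them. In one variable, $I-U:W^1\to L_2$ has squared Hilbert–Schmidt norm $O(1/q)$, as one sees by applying it to Brownian motion. Telescoping over the coordinates gives

$$E\|(I-U)\Psi Y\|_2^2\lesssim1/q.\tag{4.8}$$

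The cell averages of $P_0(\cdot,t)$ are polynomials in $t$ of degree at most two, as long as $t$ stays in one cell. Hence, for $t$ in one cube, $U\Psi K(\cdot,t)$ lies in a space whose dimension is at most a constant $c_2$. There is thus a family $\mathcal E$ of at most $\binom{q^d}{n}\le(eq^d/n)^n$ subspaces, each of dimension at most $c_2n$, whose union contains $U\Psi f$ for every $f=\sum_{i\le n}c_iK(\cdot,\tau_i)$. For all such $f$,

$$\|\Psi\|\,\|Y-f\|_2\ge\|\Psi^{-1}\|^{-1}\min_{E_0\in\mathcal E}\operatorname{dist}(Y,\Psi^{-1}E_0)-\|(I-U)\Psi Y\|_2.\tag{4.9}$$

Let $p\ge2c_2n$, and project onto the first $p$ eigenfunctions of $K$. This shows that $\operatorname{dist}(Y,\Psi^{-1}E_0)^2$ is at least $\lambda_p$ times a chi-square variable with at least $p/2$ degrees of freedom. It is therefore below $p\lambda_p/8$ with probability at most $e^{-p/8}$.

Take $p=\lceil c_3n\log(eq^d/n)\rceil$ with a large constant $c_3$. Apply a union bound over $\mathcal E$, and Markov's inequality to (4.8). With probability at least $1/2$, the right side of (4.9) is at least

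$$c_4e_p-c_5q^{-1/2},$$

where $c_4,c_5>0$ do not depend on $n$ or $q$.

For $d\ge2$ choose $q=n^2$. Then $p\asymp n\log n$ and $e_p\asymp e_n(\log n)^{-1/2}$, while the second term is of smaller order. For $d=1$ choose $q=an$ with a large fixed integer $a$. The first term has order $(n\log(ea))^{-1/2}$ and dominates the second, which has order $(an)^{-1/2}$. □

Theorems 2 and 3, together with $h_n\le e_n$ and (1.1), give the following.

COROLLARY 1. *Let $Y$ be a zero mean Gaussian field whose covariance is a tensor product of $d$ Sacks–Ylvisaker kernels of order zero. If $d=1$, then $h_n\asymp e_n$. If $d\ge2$, then*

$$n^{-1/2}(\log n)^{d-3/2}\lesssim h_n\lesssim n^{-1/2}(\log n)^{d-3/2}(\log\log n)^{14}.$$

**5. Scope and open cases.** We close with three comments.

REMARK 1. A sequential design sees only the values at the points it has already chosen, and by RWW, Section 5, it cannot improve the order of $e_n$. The design in Theorem 2 is drawn from the conditional law of $T$ given all of $Y$. The theorem thus separates selecting $n$ values from observing $n$ values. It does not provide an efficient selection algorithm.

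REMARK 2. For $r=0$, Theorem 3 shows that free coefficients can improve on the interpolant at a well selected design by at most a power of $\log\log n$. The two bounds use the Sacks–Ylvisaker conditions differently. Theorem 2 needs only (2.1) and (2.2). Theorem 3 uses condition (C) directly, to control the individual functions $K(\cdot,t)$.

REMARK 3. We have not optimized the exponent 14, and we do not know whether any power of $\log\log n$ is necessary. The exact power of $\log n$ for $r\ge1$ remains open, as does the case of factors of different orders.

## REFERENCES

BILYK, D. and FELDHEIM, N. (2017). The two-dimensional small ball inequality and binary nets. *J. Fourier Anal. Appl.* **23** 817–833.

CREUTZIG, J., MÜLLER-GRONBACH, T. and RITTER, K. (2007). Free-knot spline approximation of stochastic processes. *J. Complexity* **23** 867–889.

DOLBEAULT, M., KRIEG, D. and ULLRICH, M. (2023). A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.* **63** 113–134.

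DŨNG, D. and MICCHELLI, C. A. (2013). Multivariate approximation by translates of the Korobov function on Smolyak grids. *J. Complexity* **29** 424–437.

ELDAN, R., MIKULINCER, D. and ZHAI, A. (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. *Ann. Probab.* **48** 2494–2524.

KON, M. and PLASKOTA, L. (2005). Information-based nonlinear approximation: An average case setting. *J. Complexity* **21** 211–229.

RITTER, K., WASILKOWSKI, G. W. and WOŹNIAKOWSKI, H. (1995). Multivariate integration and approximation for random fields satisfying Sacks–Ylvisaker conditions. *Ann. Appl. Probab.* **5** 518–540.

TEMLYAKOV, V. N. (1995). Some inequalities for multivariate Haar polynomials. *East J. Approx.* **1** 61–72.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

ULLRICH, M. (2026). Discrepancy and numerical integration for the worst measure. Preprint, arXiv:2611.37951.

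ZYGMUND, A. (1959). *Trigonometric Series* **2**, 2nd ed. Cambridge Univ. Press.
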